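# Computing Value-at-Risk with an Optimal Number of Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

The Value-at-Risk (VaR) of a random variable with $n$ outcomes can be computed in linear time by adapting a selection algorithm. We ask whether non-uniform probabilities make VaR harder than ordinary selection, as measured by comparisons between outcomes. They do not to first order, but they do to second order. First, we give LazyVaR, which computes VaR and Conditional-Value-at-Risk (CVaR) for any distribution with $n+\min\{k,n-k\}+O(n^{2/3}\log^2 n)$ expected comparisons, where $k$ is the unknown rank of the VaR. The leading terms are optimal even for uniform probabilities. Second, we construct distributions for which an additive term $\Omega(n^{2/3})$ is necessary, whereas $O(\sqrt{n\log n})$ suffices for ordinary selection.

## 1 Introduction

Risk-averse planning and learning algorithms evaluate VaR and CVaR repeatedly. Agrawal, Doko, Burwell, and Petrik [1] show that neither requires sorting: their QuickVaR adapts quickselect, and their QuickDivergence obtains CVaR from it. With uniform probabilities, computing VaR means selecting the $k$th smallest of $n$ numbers. That problem needs $n+\min\{k,n-k\}-O(1)$ expected comparisons [5] and can be solved with $n+\min\{k,n-k\}+O(\sqrt{n\log n})$ [8, 11, 12].

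This paper determines what general probabilities add to this cost. Theorem 1 shows that they add at most $O(n^{2/3}\log^2 n)$ comparisons. In particular, the optimal worst-case expected count for VaR, and for the weighted median, is $(3/2+o(1))n$. Theorem 2 shows that they can add $\Omega(n^{2/3})$ comparisons when $k\approx\theta n$, for any fixed $\theta\in(0,1/2)$. The exponent $2/3$ is therefore exact, and weighted selection is strictly harder than selection.

Linear-time weighted selection is classical [14]. Rauh and Arce [13] tune sampled pivots for the weighted median, and Azzini, Perrotta, and Torti [2] give a practical implementation for weighted percentiles. On distinct values, QuickVaR makes the same moves as quickselect, which takes about $3.39n$ comparisons at the median [12]. The best guarantee for arbitrary weights that we know of is the folklore bound $2n+o(n)$, obtained by pivoting on sample medians.

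Our algorithm borrows two-sided bracketing from Floyd and Rivest [8] and threshold sampling with Horvitz–Thompson estimates from [6, 10]. Our lower bound borrows from Cunto and Munro [5] the idea of charging each comparison to the element farther from the target.

Section 2 fixes the model and tools. Section 3 presents LazyVaR, and Section 4 proves the lower bound. Two supporting arguments appear in the appendices.

## 2 Preliminaries

*Notation*: A random variable is a vector $\mathbf x\in\mathbb R^n$ with probabilities $\mathbf p$, and $\alpha\in[0,1)$ is the risk level. We break ties by index and treat the entries as distinct. Let $F(c):=\sum_{i:\,x_i\le c}p_i$. The VaR is the entry $v=x_\omega$ with $F(v)-p_\omega\le\alpha<F(v)$ [1]. Thus an entry $c$ satisfies $c<v$ exactly when $F(c)\le\alpha$. The *rank* $k$ is the number of entries that are at most $v$.

A *comparison algorithm* knows $\mathbf p$ and $\alpha$, may use random coins, accesses $\mathbf x$ only by comparing two entries, and always outputs $\omega$. Work on $\mathbf p$ counts toward the running time but not toward the comparisons. Running times assume unit-cost real arithmetic, including logarithms, exponentials, floors, and random numbers.

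We use the Chernoff, Bernstein, and Pinsker inequalities [3] and three further facts.

- *Hoeffding* [9]. A sum of $t$ samples, each from an interval of length 1, deviates from its mean by at least $z$ with probability at most $2e^{-2z^2/t}$. The samples may be independent or drawn without replacement from several independent populations.
- *Erdős* [7]. If $b_1,\dots,b_t\ge\delta>0$, the sum of a uniformly random subset of the $b_i$ lies in a given half-open interval of length $\delta$ with probability $O(t^{-1/2})$.
- *Prediction* [4, Theorem 2.2]. Exponential weights with two experts guesses any sequence of $N$ bits online with at most $\min\{a,N-a\}+\sqrt N$ expected mistakes, where $a$ is the number of ones. Each guess takes constant time.

## 3 Computing VaR with Few Comparisons

Floyd and Rivest use a sample to bracket the target between two nearby entries. With probabilities on many scales, this fails because one unsampled entry can outweigh all lighter entries together. LazyVaR instead splits the entries into blocks and brackets $v$ separately in each block. Like QuickVaR it uses random pivots, but it abandons a pivot as soon as its side of $v$ is clear.

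We set aside entries of probability zero and compare each with $v$ at the end. We sort small inputs directly. Otherwise, let
$$m:=\lceil n^{2/3}\ln n\rceil,\qquad d:=\lceil 7\sqrt{m\ln n}\,\rceil,\qquad D:=8d+4 .$$

*Blocks.* Round each $p_i$ up to a power of two $\hat p_i$. Suppose that blocks $\mathcal B_1,\dots,\mathcal B_{b-1}$ have been formed and the set $\mathcal U$ of remaining indices is non-empty. Let $\mathcal H$ consist of $\min\{m,|\mathcal U|\}$ indices in $\mathcal U$ with the largest $\hat p_i$, and put
$$\tau_b:=\max\Big\{\min_{i\in\mathcal H}\hat p_i,\ \frac1m\sum_{i\in\mathcal U\setminus\mathcal H}\hat p_i\Big\}.$$
Include each $i\in\mathcal U$ in $\mathcal B_b$ independently with probability $\pi_{b,i}:=\min\{1,\hat p_i/\tau_b\}$, except that $\pi_{b,i}:=0$ when $\hat p_i<\tau_b/n$. Empty blocks are skipped. The first $b$ blocks estimate $F(c)$ by
$$F_b(c):=\sum_{\substack{i\in\mathcal B_1\cup\dots\cup\mathcal B_{b-1}\\ x_i\le c}}p_i+\sum_{\substack{i\in\mathcal B_b\\ x_i\le c}}\frac{p_i}{\pi_{b,i}} .$$

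*Windows.* The *window* of a block about $c$ is the sorted list of its $D$ largest entries that are at most $c$ and its $D$ smallest entries above $c$. The outermost listed entry on each side is a *guard*. A side with fewer than $D$ entries is listed in full and has an infinite guard. The window *covers* the closed interval between its guards.

We record which entries lie below the window, together with prefix sums of $p_i$ and $p_i/\pi_{b,i}$. For any covered value, a binary search then gives the block's contribution to the estimates.

**Algorithm 1: Below$(c)$**

1. For each block $\mathcal B_b$ in order:
   - If it has no window, build one about $c$.
   - Compute $F_b(c)$. Use the window if it covers $c$, and otherwise compare $c$ with the entire block.
   - If $|F_b(c)-\alpha|>\tau_bd$, discard this block's window if it was just built, and return whether $F_b(c)\le\alpha$.
2. Return whether $F(c)\le\alpha$. This value is now known exactly.

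**Algorithm 2: LazyVaR**

1. Form the blocks. Set $\ell\gets-\infty$ and $h\gets\infty$.
2. Draw $\lceil n^{2/3}\rceil$ entries uniformly without replacement. Each drawn entry $c$ that satisfies $\ell<c<h$ at its turn is a *pivot*. Set $\ell\gets c$ if Below$(c)$ holds, and $h\gets c$ otherwise.
3. For each block without a window, build one about the last pivot.
4. Sort the union of the windows. Find the entry of this list that would be the VaR if all entries below their windows were $-\infty$ and all entries above their windows were $+\infty$.
5. If this entry exists and every window covers it, return it. Otherwise, compute VaR by sorting $\mathbf x$.

**Theorem 1.** *For every $\mathbf x$, $\mathbf p$, and $\alpha$, LazyVaR finds $\omega$ and the set $\{i: x_i<v\}$. Its expected number of comparisons is at most*
$$n+\min\{k,n-k\}+O(n^{2/3}\log^2n).$$
*Its expected running time is $O(n)$ if $\mathbf p$ is sorted or its positive entries are at least $2^{-n^{O(1)}}$.*

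The proof rests on three lemmas. The first shows that the estimates are accurate.

**Lemma 1.** *With probability $1-O(n^{-5})$, there are at most $2n/m+1$ blocks, each has at most $3m$ entries, and $|F_b(c)-F(c)|\le\tau_bd$ for every block $b$ and entry $c$.*

*Proof.* Condition on the earlier blocks. If $|\mathcal U|\le m$, then $\mathcal B_b=\mathcal U$ and $F_b=F$.

Otherwise, $\mathcal H$ and $\mathcal U\setminus\mathcal H$ each contribute at most $m$ to $\sum_i\pi_{b,i}$. If the first term defines $\tau_b$, then $\mathcal H$ contributes exactly $m$. If the second does, then $\mathcal U\setminus\mathcal H$ contributes at least $m-1$. By Chernoff's inequality, $m/2\le|\mathcal B_b|\le3m$ except with probability $e^{-\Omega(m)}$.

The indices with $\pi_{b,i}=0$ have total probability at most $\tau_b$. Apart from them, $(F_b(c)-F(c))/\tau_b$ is a sum of independent centered terms bounded by 1, with total variance at most $2m$. By Bernstein's inequality, its absolute value exceeds $6\sqrt{m\ln n}$ with probability at most $2n^{-7}$. A union bound over all entries and the first $n$ rounds completes the proof. ∎

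Call an entry $c$ *central* for a block if at most $4d$ entries of the block lie strictly between $c$ and $v$. The next lemma shows that a pivot which survives a block is central for it.

**Lemma 2.** *Suppose the event of Lemma 1 holds.*

1. *Below$(c)$ correctly decides whether $c<v$.*
2. *If $|F_b(c)-\alpha|\le\tau_bd$, then $c$ is central for $\mathcal B_b$.*
3. *A window about a central entry covers every central entry, including $v$.*

*Proof.* Part 1 is immediate from the accuracy of $F_b$.

For part 2, note that $p_i/\pi_{b,i}\ge\tau_b/2$ for all $i\in\mathcal B_b$. If $c<v$, let $c'$ be the largest entry below $v$. Then $F_b(c')\le\alpha+\tau_bd\le F_b(c)+2\tau_bd$, so at most $4d$ entries of the block lie in $(c,c']$. If $c\ge v$, then $F_b(v)>\alpha-\tau_bd\ge F_b(c)-2\tau_bd$, and the same bound holds for $(v,c]$.

For part 3, the closed interval between two central entries contains at most $8d+3<D$ entries of the block. ∎

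**Lemma 3.** *Suppose a block has $N\le3m$ entries, of which $a$ are at most $c$. Its window about $c$ can be built with $N+\min\{a,N-a\}+O(D\log^2n)$ expected comparisons and in $O(N+D\log^2n)$ expected time.*

*Proof.* Scan the block in random order, keeping in two heaps the $D$ entries nearest to $c$ on each side so far. Guess the side of each new entry with the prediction rule and compare it with the current guard on that side. If it is not beyond that guard, compare it with the other guard. If it is beyond neither, compare it with $c$ and update the appropriate heap. In every case we learn its side.

An entry that is not inserted costs one comparison, plus at most one more if the guess was wrong. The $j$th entry on a side is inserted with probability $\min\{1,D/j\}$. Hence there are $O(D\log n)$ expected insertions, each costing $O(\log n)$. The final sort of the heaps and the prediction term $\sqrt N=O(D)$ are within the bound. ∎

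*Proof of Theorem 1.* If every window covers the candidate from step 4, then every entry outside the windows was placed on its true side of the candidate. The output is therefore always correct.

Assume the event of Lemma 1. The $j$th drawn entry is a pivot only if, among the first $j$ draws, it is the largest one below $v$ or the smallest one not below $v$. This has probability at most $2/j$, so there are $O(\log n)$ expected pivots.

The last pivot is central for every block unless the sample misses the $4d$ entries next to $v$ on one side. That has probability at most $2\exp(-4dn^{-1/3})\le2n^{-28}$. Steps 2–5 always cost $O(n^2\log n)$, so both failure events contribute $o(1)$, and we exclude them.

By Lemma 2, every retained window is about a central entry. It therefore covers $v$, and step 5 does not sort $\mathbf x$. If a retained window does not cover a pivot, then that pivot is not central and Below returns at that block. Each call thus makes at most one full scan or discarded build, in addition to one binary search per block. Apart from retained builds, all calls together cost $O(m\log n)$ in expectation.

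Given the blocks and the sample, the sequence of builds is determined, so Lemma 3 applies to each. Let $k_b$ count the entries of $\mathcal B_b$ that are at most $v$. For its retained window, $|a-k_b|\le4d+2$. Since $Dn/m=O(n^{2/3})$, the retained builds cost at most
$$\sum_b\Big(|\mathcal B_b|+\min\{k_b,|\mathcal B_b|-k_b\}+O(D\log^2n)\Big)\le n+\min\{k,n-k\}+O(n^{2/3}\log^2n).$$
Filtering the sample and sorting the windows cost $O(n^{2/3}\log n)$.

The same accounting gives $O(n)$ expected time for steps 2–5. Appendix A shows how to form the blocks in $O(n)$ expected time. ∎

*Remark.* For $\alpha\in(0,1)$, CVaR is $\min\{\mathbf x^\top\mathbf q\}$ over distributions $\mathbf q\le\mathbf p/\alpha$. A minimizer puts $p_i/\alpha$ on each entry below $v$ and the remaining mass on $\omega$, so it needs no further comparisons. For the other risk measures handled by QuickDivergence [1], a call to LazyVaR must be followed by finding the smallest entry of positive probability, which takes fewer than $k$ more.

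## 4 The Exponent 2/3 Is Optimal

**Theorem 2.** *For each $\theta\in(0,1/2)$ there is $c>0$ such that, for all large $n$, some $\mathbf p$ and $\alpha$ have the following property. Every comparison algorithm has an input with distinct entries and $k=(\theta+o(1))n$ on which it makes at least $n+k+cn^{2/3}$ expected comparisons.*

Our $\alpha$ is not a sum of probabilities. Hence $\omega$ is the only index with $0<q_\omega<p_\omega/\alpha$ in the CVaR minimizer, and the theorem also applies to computing that minimizer.

The instance has about $n^{1/3}$ classes of about $n^{2/3}$ elements, each class on its own scale of probability. In every class the algorithm faces a choice. A high pivot wastes about $n^{1/3}$ comparisons. A low pivot wastes about $n^{2/3}$ if that class has been slightly perturbed, and the perturbation cannot be detected in time.

Section 4.1 gives the instance, Section 4.2 counts wasted comparisons, and Section 4.3 shows that the choice is unavoidable.

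### 4.1 The Instance

We use unnormalized weights; dividing them and $\alpha$ by the total weight gives probabilities. Small constants $\kappa$ and then $\varepsilon$ will be chosen depending on $\theta$. Put
$$K:=\lfloor\varepsilon n^{1/3}\rfloor,\quad B:=\Big\lfloor\frac{n-n^{0.94}}K\Big\rfloor,\quad r:=\lfloor\kappa\sqrt B\rfloor,\quad Z:=K\lceil\ln n\rceil,\quad\mu:=n^{-0.05}.$$
There are $K$ *classes* of $B$ elements each, and $n_0:=n-KB$ *markers*.

*Markers.* For $0\le j<Z$, *zone* $j$ is the interval $[j,j+\frac12]$. Each marker has weight $\mu$. Its value is an independent uniform point in the union of the zones, negated with probability $\theta$. The expected number of markers in a zone is $M:=(1-\theta)n_0/Z$, and $n^{0.6}\le M\le n^{0.61}$ for large $n$.

*Classes.* The weights in class $j\in\{1,\dots,K\}$ form an arithmetic progression with step $1/B$ and mean
$$w_j:=j\mu M+r\sum_{i<j}w_i. \tag{1}$$
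The markers are thus the lightest elements. An element of class $j$ with index $i\in\{1,\dots,n\}$ is either *far*, with $|x_i|=Z+i$, or *near*, with $|x_i|=j-i/(2n+2)$. Its *type* specifies this choice and its sign.

*Scenarios.* In scenario 0, each class has

- $r$ near positive elements,
- $\lfloor\theta r/(1-\theta)\rfloor$ near negative elements,
- $\lfloor\theta B\rfloor$ far negative elements,

and its other elements are far positive. Scenario $J\in\{1,\dots,K\}$ differs only in that class $J$ has $r+1$ fewer far negative and $r+1$ more far positive elements. Types are assigned uniformly subject to these counts, independently across classes.

In scenario $J\ge0$, let $S$ be the total weight of the entries less than $J$. Let $S_0$ be its mean in scenario 0. For $J\ge1$, equation (1) gives
$$\mathbb E_J[S]=S_0+r\sum_{j\le J}w_j+J\mu M-(r+1)w_J=S_0 .$$
Choose $\alpha$ within $\mu$ of $S_0+\mu M/2$ and different from every sum of weights.

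Fix an algorithm, which we may assume never repeats a comparison, and let $T\le n^2$ be its number of comparisons. An event is *negligible* if its probability is $\exp(-n^{\Omega(1)})$. Such events change the expected counts below by $o(1)$.

**Lemma 4.** *In scenario $J$, outside a negligible event, $v$ is a marker in zone $J$ and $k=(\theta+o(1))n$. Moreover, every other element is then compared either with $v$ or with an entry between itself and $v$.*

*Proof.* In each class, the entries less than $J$ form a uniform subset of prescribed size, and the weights vary by less than 1. Since $\mu M\ge n^{0.55}$, Hoeffding's inequality gives $|S-S_0|\le\mu M/5$ outside a negligible event. Likewise, zone $J$ contains at least $3M/4$ markers. Then $S\le\alpha<S+3\mu M/4$, so $v$ is a marker in zone $J$. Counting types gives the rank.

At termination, let $\mathcal D$ be the elements known by transitivity to be below $v$, and let $\mathcal I$ be those incomparable with $v$. One order consistent with the comparisons has exactly $\mathcal D$ below $v$, and another has exactly $\mathcal D\cup\mathcal I$. Correctness on both requires $p(\mathcal D)+p(\mathcal I)\le\alpha<p(\mathcal D)+\mu$. Hence $\mathcal I$ is empty, and each element is joined to $v$ by a monotone chain of comparisons. ∎

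### 4.2 Counting Wasted Comparisons

Fix a scenario $J$. We condition on enough information that each element is either *fixed*, with a known value, or *free*, with two known candidate values, one to the left and one to the right of zone $J$.

- For $J=0$, the markers with $|x_i|\le\frac12$ are fixed. Every other element has candidates $\pm|x_i|$.
- For $J\ge1$, the near elements and the markers in zone $J$ are fixed. Far elements have candidates $\pm|x_i|$. For each other marker, draw $u$ uniformly from $(0,1)$. Its candidates are the $(1-u)$-quantile of the marker law conditioned to lie left of zone $J$, and the $u$-quantile of that law conditioned to lie right of it. An independent choice of side reproduces the correct law.

We also condition on the algorithm's coins, so only the sides remain random. An *urn* is the set of free far elements, or the set of free near elements, of one class. The left elements of an urn form a uniform subset whose prescribed size is a $\theta+o(1)$ fraction of the urn. Free markers are left with probability $\theta+o(1)$. All urns and markers are independent.

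The intervals spanned by the pairs of candidates are nested. A comparison *tests* a free element $i$ if every possible value of its partner lies between the candidates of $i$. A comparison tests at most one element. It reveals exactly the side of that element, or nothing if it tests none. A free element is *open* until its first test.

Given the history, the left open elements of each urn still form a uniform subset of known size, and the independence persists. Put
$$g:=\lceil n^{0.05}\rceil,\qquad\eta:=\tfrac13\min\{\theta,\tfrac12-\theta\},\qquad\gamma:=\frac{\theta+2\eta}{1-\theta-2\eta}<1 .$$
A history is *typical* if, in each urn with at least $g$ open elements, the fraction of them that are left is within $\eta$ of $\theta$. Tests draw from an urn without replacement. By Hoeffding's inequality, the event that any history of the run is atypical is negligible.

Define three counts:

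- $X$ is the number of left free elements whose first test has a partner at most $v$.
- $Y$ is the number of right free elements whose first test has a partner less than $v$.
- $R$ is the number of tests of right elements that were tested before.

The elements counted by $X$ may save a comparison, while those counted by $Y$ waste one. The next lemma shows that the waste outweighs the savings. Its proof is in Appendix B.

**Lemma 5.** *In every scenario, $\mathbb E[X]\le\gamma\,\mathbb E[Y]+O(n^{0.65})$.*

In scenario 0, a near positive element of class $j$ is *caught* if, while open, it is compared with an entry that is at least $j$. Let $H_j$ count the caught elements of class $j$.

**Lemma 6.** *There is $c_1>0$, depending only on $\theta$, such that*
$$\mathbb E_0[T-n-k]\ge c_1\sum_j\mathbb E_0[H_j]-o(n^{2/3}), \tag{2}$$
$$\mathbb E_J[T-n-k]\ge c_1\,\mathbb E_J[Y]-4Kr-o(n^{2/3})\quad\text{for }J\ge1. \tag{3}$$

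*Proof.* Let $\Phi$ be the number of fixed elements. Then $\mathbb E_0[\Phi]=O(M)$ and $\mathbb E_J[\Phi]\le2Kr+M$ for $J\ge1$.

By nestedness, the comparison that Lemma 4 requires for a free element tests that element. If its first test has a partner strictly on the other side of $v$, it needs a second test. At least $k-\Phi$ free elements are left. Therefore
$$T\ge(n-\Phi)+(k-\Phi-X)+R\qquad\text{and}\qquad R\ge Y .$$
Together with Lemma 5, this gives
$$\mathbb E[T-n-k]\ge(1-\gamma)\,\mathbb E[R]-2\,\mathbb E[\Phi]-o(n^{2/3}), \tag{4}$$
which implies (3).

For (2), choose one catching comparison for each caught element. It tests the partner, which is right, so the chosen comparisons are distinct. If the partner was tested before, the comparison counts in $R$. Otherwise both elements are open. Only $O(Kg)$ of the latter involve an urn with fewer than $g$ open elements.

Now consider any comparison of two open elements that involves no such urn. Given a typical history, the tested element is right and its partner is left with probability at least $(1-\theta-\eta)(\theta-\eta)\ge\theta/3$. In that case the comparison counts in $Y$. Hence
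$$\sum_j\mathbb E_0[H_j]\le\mathbb E_0[R]+\frac3\theta\,\mathbb E_0[Y]+O(Kg)\le\Big(1+\frac3\theta\Big)\mathbb E_0[R]+o(n^{2/3}).$$
Substituting into (4) proves (2). ∎

### 4.3 High and Low Pivots

**Lemma 7.** *If $\kappa$ is small enough, then for all large $n$ and each $J\ge1$, either $\mathbb E_0[H_J]\ge\theta r/40$ or $\mathbb E_J[Y]\ge\theta B/200$.*

*Proof.* We use a different conditioning here. Fix the coins and all values outside class $J$; these have the same law in scenarios 0 and $J$. Expose the types in class $J$ only when needed, as draws without replacement.

The *apparent magnitude* of an unexposed element $i$ is $Z+i$. For any other element it is $|x_i|$. In a comparison, let $i$ be the element with the larger apparent magnitude. If its value is known, its sign decides the outcome. Otherwise we call the comparison a *round*: we expose the partner if necessary, and then expose $i$. The round is *high* if the partner's value is at least $J$, and *low* otherwise. This is determined before the type of $i$ is drawn.

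An unexposed element has never been compared with an entry of smaller absolute value. Consequently:

- In scenario 0, a high round in which $i$ is near positive catches $i$.
- In scenario $J$, a low round in which $i$ is far positive is the first test of $i$, and it counts in $Y$ on the event of Lemma 4.

Let $L:=\lfloor\theta B/4\rfloor$. Outside a negligible event, all far elements are tested, so there are at least $L$ rounds. The first $L$ rounds use at most $2L$ draws. Let $\mathcal A$ be the event that at least $L/2$ of these rounds are high, and $\mathcal A'$ the event that at least $L/2$ are low.

*Case 1: $\mathbb P_0(\mathcal A)\ge1/2$.* The number of near positive types among the first $2L$ draws has mean and variance at most $r/4$. It therefore exceeds $r/2$ with probability $o(1)$. Until it does, each high round catches an element with conditional probability at least $r/(2B)$. Thus
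$$\mathbb E_0[H_J]\ge\frac r{2B}\cdot\frac L2\cdot\Big(\frac12-o(1)\Big)\ge\frac{\theta r}{40}.$$

*Case 2: $\mathbb P_0(\mathcal A)<1/2$.* Then $\mathbb P_0(\mathcal A')\ge1/2-o(1)$. During the first $2L$ draws in scenario 0, at least $\theta B/2-1$ far negative types and at least $B/5$ far positive types remain.

Given the same earlier draws, the next-draw laws in the two scenarios differ only on these two types, and by at most $2(r+1)/B$. The $\chi^2$-divergence of the law in scenario $J$ from that in scenario 0 is thus $O(r^2/(\theta B^2))$, and this also bounds the KL divergence. By the chain rule, the first $2L$ draws have KL divergence $O(r^2/B)=O(\kappa^2)$.

For small $\kappa$, Pinsker's inequality now gives $\mathbb P_J(\mathcal A')\ge1/4-o(1)$. In scenario $J$, each of these draws is far positive with conditional probability at least $1/5$. Thus
$$\mathbb E_J[Y]\ge\frac15\cdot\frac L2\cdot\Big(\frac14-o(1)\Big)\ge\frac{\theta B}{200}. \qquad ∎$$

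*Proof of Theorem 2.* We have $Kr\sim\kappa\sqrt\varepsilon\,n^{2/3}$ and $B\sim n^{2/3}/\varepsilon$. If the first alternative of Lemma 7 holds for every $J$, then (2) gives $\mathbb E_0[T-n-k]=\Omega(n^{2/3})$. Otherwise, (3) gives, for some $J$,
$$\mathbb E_J[T-n-k]\ge\Big(\frac{c_1\theta}{200\varepsilon}-4\kappa\sqrt\varepsilon-o(1)\Big)n^{2/3},$$
which is $\Omega(n^{2/3})$ for small $\varepsilon$. All constants are independent of the algorithm. By averaging, some input with distinct entries and the rank given by Lemma 4 satisfies the theorem. ∎

## 5 Conclusion

Arbitrary probabilities leave the leading cost of selection unchanged, but they raise the exponent of its second-order term from $1/2$ to $2/3$. These results concern asymptotic comparison counts, and we make no claim about practical speed. Two questions remain open: the logarithmic factor between Theorems 1 and 2, and the second-order term when $k/n\to1/2$, where the slack $1-\gamma$ vanishes.

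## A Supplemental Results for Section 3

We show that the blocks can be formed in $O(n)$ expected time under the assumptions of Theorem 1. Group the indices by $\hat p_i$, using a scan if $\mathbf p$ is sorted and a radix sort of the exponents otherwise. Keep the non-empty groups in a linked list in decreasing order, each as an array with constant-time deletion. Also maintain $\sum_{i\in\mathcal U}\hat p_i$.

In each round, remove $\mathcal H$ from the front, compute $\tau_b$, and sample the members of $\mathcal H$ individually. All other indices with $\pi_{b,i}>0$ satisfy $\tau_b/n\le\hat p_i\le\tau_b$, so they lie in the first $O(\log n)$ remaining groups. Within a group, $\pi_{b,i}$ is constant, and geometric jumps sample the group in time proportional to one plus the number selected. Finally, return the unselected members of $\mathcal H$ to the front.

A round takes $O(m)$ expected time. It removes at least $\min\{m/2,|\mathcal U|\}$ indices with probability at least $1/2$, so there are $O(n/m)$ expected rounds.

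## B Supplemental Results for Section 4

*Proof of Lemma 5.* Consider a step at which an element $i$ is first tested, with partner $u$, after a typical history. Probabilities are conditional on that history. Define
$$Q:=\sup_s\ \mathbb P\big(S\in(s-2\mu,s]\big).$$
We first show that, at all but $O(n^{0.49})$ steps,
$$\mathbb P(i\text{ counts in }X)\le\gamma\,\mathbb P(i\text{ counts in }Y)+Q, \tag{5}$$
up to an error of negligible expectation. We then bound the sum of $Q$ over all steps.

*(i) Proof of (5).* Split each urn into at most $\lceil g/\mu\rceil$ *cells* within which weights differ by at most $\mu/g$. The free markers form one more cell. At most $O(Kg^2/\mu)=O(n^{0.49})$ steps occur while the cell of $i$ has at most $g$ open elements.

At any other step, choose a set $\mathcal G$ of $g$ open elements of this cell that contains $i$ but not $u$. Condition further on all sides outside $\mathcal G$ and on the number of left elements in $\mathcal G$. By Hoeffding's inequality, this number is at most $(\theta+2\eta)g$ outside a negligible event. All arrangements within $\mathcal G$ are equally likely, so the probability that $i$ is left is at most $\gamma$ times the probability that it is right.

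If $u$ is not a marker in zone $J$, then on the event of Lemma 4 both $x_u\le v$ and $x_u<v$ are equivalent to $x_u<J$. The conditioning determines the last event, which gives (5).

If $u$ is a marker in zone $J$, there is a known number $s_u$ such that
$$x_u\le v\iff S\le s_u,\qquad x_u<v\iff S\le s_u-\mu .$$
Let $\mathcal E$ be the event that $x_u<v$ under every arrangement within $\mathcal G$. The conditioning determines $\mathcal E$, so $\mathbb P(i\text{ left},\mathcal E)\le\gamma\,\mathbb P(i\text{ counts in }Y)$ up to a negligible error. Rearranging $\mathcal G$ changes $S$ by at most $\mu$. Hence, if $x_u\le v$ and $\mathcal E$ fails, then $S\in(s_u-2\mu,s_u]$. This proves (5).

*(ii) Steps that test a marker.* If $t$ markers are open, then $S$ is an independent term plus $\mu$ times a binomial variable with parameters $t$ and $\theta+o(1)$. Thus $Q=O(t^{-1/2})$. Each such step decreases $t$ by one, so these steps contribute $O(\sqrt n)$ in total.

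*(iii) Steps that test a class element.* Let $t$ be the number of open class elements. The steps with $t<n^{0.6}$ contribute at most $n^{0.6}$, so assume $t\ge n^{0.6}$.

There are at most $2K$ urns. Those with at least $t/(4K)\ge n^{0.26}$ open elements therefore contain at least $t/2$ open elements in total. In each such urn, with $t'$ open elements, pair the $j$th lightest with the $(j+\lfloor t'/2\rfloor)$th lightest for $j\le\lfloor t'/2\rfloor$. This gives $\Omega(t)$ disjoint pairs, each with a weight difference of at least $\lfloor t'/2\rfloor/B\ge\delta:=t/(10n)$.

In each of these urns, apply Hoeffding's inequality first to the lighter members of the pairs and then to the partners of those that are left. Outside a negligible event, $\Omega(t)$ pairs have members on opposite sides.

Condition on which pairs these are and on all other sides. Their orientations are then independent and uniform. Covering an interval of length $2\mu$ by intervals of length $\delta$ and applying Erdős's bound gives
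$$Q=O\big((1+\mu/\delta)\,t^{-1/2}\big)=O\big(t^{-1/2}+\mu n\,t^{-3/2}\big).$$
Each such step decreases $t$ by one. Summing over $n^{0.6}\le t\le n$ gives $O(\sqrt n+\mu n^{0.7})=O(n^{0.65})$.

Summing (5) over all steps and taking expectations completes the proof. ∎
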